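\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tn}{\mathcal{T}_n}
\newcommand{\tO}{\widetilde O}
\title{Fourier Critics Without Spurious Optima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trigonometric, radial basis and polynomial critics admit exact policy gradient updates and are universal approximators. However, a finite critic may have local maxima that the true action-value function $Q$ lacks. We prove that these can always be avoided. In any dimension $d$, every continuous periodic $Q$ has a trigonometric approximant of degree $n$ with no spurious maxima and error $O(\omega_2(Q,\log n/n))$, which is Jackson's rate up to a logarithm. Analogous results hold for the other two families. We then show that the one-dimensional theory of shape-preserving approximation breaks down in two ways when $d\ge2$. First, Jackson's order $n^{-r}$ is unattainable for every smoothness $r$: a factor $(\log n/\log\log n)^{r/d}$ is lost, even if $Q$ has a single local maximum. Second, spectral convergence disappears. On a class of entire functions that unconstrained critics approximate with superexponentially small error, critics without spurious maxima have worst-case error at least of order $n^{-8d-4}$.
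\end{abstract}

\section{Introduction}

\emph{Policy gradient} methods improve a policy by climbing a critic, which is an approximation of the action-value function \citep{sutton}. Because the search is local, its outcome depends on the shape of the critic as well as on its accuracy. An arbitrarily small error can create a local maximum and stop the actor far from any good action.

\emph{Expected policy gradients} integrate the critic against the policy analytically \citep{epg}. \citet{fpg} carried out this integration for trigonometric and radial basis function (RBF) critics. Since these families are universal, they observed that exact updates are available in principle for any problem. They also identified two obstacles (their Section 4.6), the first being that finitely many basis functions may create spurious local optima. This raises two questions. Does universality survive if spurious optima are forbidden? If so, how many more basis functions are needed?

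For a single action variable, the theory of \emph{comonotone approximation} gives the answer. A periodic $C^r$ function with a given number of extrema has a trigonometric approximant of degree $n$ with the same intervals of monotonicity and error $O(n^{-r})$, so the constraint does not affect the rate. This line of work runs from \citet{lz} through \citet{pleshakov} to \citet{ls}, who completed the classification of the valid estimates.

Less is known in several variables. \citet{gal} preserve multivariate forms of monotonicity and convexity, which a general landscape does not have. \citet{lerario} reproduce the critical set of a nondegenerate smooth function with a polynomial, and \citet{safey} use polynomial approximants to find all minimisers of a Morse function. These results rely on nondegeneracy, which does not hold uniformly on a smoothness class. Topological simplification removes extrema from discrete or piecewise polynomial functions \citep{bauer,allemand}, where one can modify a region without affecting the rest. We know of no earlier rate, upper or lower, that holds uniformly on a smoothness class for any of the three critic families.

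In this paper, we prove that spurious maxima can be excluded for every continuous target in every dimension. Up to smoothness two, this costs only a logarithmic factor in the degree (Theorem~\ref{thm:upper}). The construction is explicit and assumes nothing about the number or nature of the target's critical points.

We also prove that the constraint has a real cost as soon as there are two action variables. A power of the logarithm is lost at every order of smoothness (Theorem~\ref{thm:log}). For very smooth targets the loss is far greater: accuracy $\varepsilon$ can require a Fourier basis of size $\varepsilon^{-1/10}$, up to a constant, where a polylogarithmic size would otherwise suffice (Theorem~\ref{thm:sat}). Both lower bounds come from nearly flat ridges, which have no one-dimensional counterpart. Section~\ref{sec:app} transfers the results to Gaussian actors and extends the construction to RBF and polynomial critics.

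\section{Background}

\subsection{Policy Gradient Methods}

We fix a state and write $Q(a)$ for the action-value function and $P(a)$ for the critic. Actions lie in the torus $\T^d=(\R/2\pi\Z)^d$, except in Section~\ref{sec:box}. Let $\Tn$ be the space of real trigonometric polynomials $P(a)=\sum_{|k|_\infty\le n}P_ke^{ik^\top a}$, which has $(2n+1)^d$ basis functions. A Gaussian actor ascends
\begin{equation}\label{eq:obj}
J_P(\mu,\Sigma)=\E_{a\sim\mathcal N(\mu,\Sigma)}P(a)=\sum_kP_k\,e^{-k^\top\Sigma k/2}\,e^{ik^\top\mu},
\end{equation}
whose gradient is the exact update of \citet{fpg}. A deterministic actor ascends $P$ itself.

\subsection{Approximation and Local Maxima}

We write $\|\cdot\|$ for the supremum norm. The moduli of smoothness are
\[
\omega_1(Q,h)=\sup_{|u|_\infty\le h}\|Q(\cdot+u)-Q\|,\qquad
\omega_2(Q,h)=\sup_{|u|_\infty\le h}\|Q(\cdot+u)-2Q+Q(\cdot-u)\|.
\]
By Jackson's theorem, the unconstrained error of $\Tn$ is $O(\omega_2(Q,1/n))$. On a ball of $C^r$, its worst case has exact order $n^{-r}$ \citep{lorentz}.

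Local maxima need not be strict. A \emph{peak} of $Q$ is a connected component of some set $\{Q\ge t\}$ that has a neighbourhood on which $Q\le t$. Every point of a peak is a local maximum, and a flat summit counts as one peak. A \emph{trap} is a local maximum of $P$ at which $Q$ is at least $1/2$ below its value at every local maximum of $Q$. Our construction places every local maximum of $P$ next to its own peak. Our lower bounds apply even to critics that merely avoid traps.

We use two classical facts. \emph{B\'ezout's inequality} says that $s$ polynomial equations of degree at most $D$ in $s$ complex variables have at most $D^s$ isolated solutions \citep{fulton}. \emph{Bernstein's growth bound} says that $|P(a)|\le\|P\|\exp(n\sum_j|\operatorname{Im}a_j|)$ for $P\in\Tn$ and complex $a$. Constants $c,C>0$ depend only on $d$, and on $r$ where it appears.

\section{Main Results}

We first construct critics without spurious maxima, and then prove the two lower bounds.

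\subsection{Constructing the Critic}

\begin{theorem}[Approximation Without Spurious Maxima]\label{thm:upper}
For every $d\ge1$ there are $C$ and $n_0$ such that, for every non-constant continuous $Q:\T^d\to\R$ and every $n\ge n_0$, some $P\in\Tn$ has the following properties.
\begin{enumerate}
\item[(i)] $\|P-Q\|\le C\,\omega_2(Q,\log n/n)$.
\item[(ii)] The local maxima of $P$ can be assigned to distinct peaks of $Q$, each lying within distance $C\log n/n$ of its peak.
\item[(iii)] At every critical point of $P$, the Hessian is negative definite or has a positive eigenvalue.
\end{enumerate}
\end{theorem}

In particular, if $Q$ has one peak, then $P$ has exactly one local maximum. The idea is to take maxima of $Q$ over grid cells, tilt the plateaus towards their exits, and blur. Gaussian blurring can create maxima in general \citep{lifshitz}, so we use a narrow kernel and cut a shallow groove along each cell wall. Second-order accuracy comes from a slope limiter, a device borrowed from finite volume schemes \citep{vanleer}.

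\begin{proof}
Let $m$ be the largest even integer with $C_1m\log m\le n$, where $C_1$ is fixed in Step 3. We use the variable $x=ma/2\pi$, so all functions have period $m$. For $k\in(\Z/m\Z)^d$, let $I_k=k+[-\frac12,\frac12]^d$. Two cells are \emph{adjacent} if they share a face. Normalise $Q$ so that $Q(0)=0$ and $\omega_2(Q,1)=1$ in the variable $x$, and put $\eta=m^{-d}$.

\paragraph{Step 1: a piecewise affine model.}
Let $G$ be the convolution of $Q$ with a fixed smooth density on $[-1,1]^d$ that is even in each coordinate. The second derivatives of this density are even and have integral zero. Hence $\|G-Q\|\le1$ and $\|\nabla^2G\|\le C$. By periodicity, $\|Q\|\le Cm^2$.

Let $\tau$ be a large constant. Obtain $c_k$ by clipping each coordinate of $\nabla G(k)$ to $[-\tau,\tau]$, and set
\[
v_k=\nabla G(k)-c_k,\qquad q_k=\max_{x\in I_k}\big(Q(x)-v_k^\top(x-k)\big).
\]
Step 2 chooses numbers $p_k\in[q_k,q_k+1]$. Define $S(x)=p_k+v_k^\top(x-k)$ on $I_k$. Taylor's formula for $G$ gives
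\[
S(x)=Q(x)+\tfrac12|c_k|_1-c_k^\top(x-k)+O(1),\qquad x\in I_k.
\]
Moreover, $c_k$ and $v_k$ change by $O(1)$ between adjacent cells. These $O(1)$ terms do not depend on $\tau$. It follows that the jump of $S$ from $I_k$ to $I_{k+e_j}$ is $c_{k,j}+O(1)$ everywhere on their common face.

Call $k$ \emph{steep} if $|\partial_jG(k)|\ge\tau/2$ for some $j$, and \emph{calm} otherwise. Fix $\tau$ so large that the following hold whenever $|l-k|_\infty\le1$.
\begin{enumerate}
\item[(a)] If $k$ is calm, then $v_l=0$, and so $q_l=\max_{I_l}Q$.
\item[(b)] If $\partial_jG(k)\ge\tau/2$, then $v_{l,j}\ge0$ and the jump from $I_l$ to $I_{l+e_j}$ is at least $1$. The same holds with all signs reversed.
\end{enumerate}
Now $\|S-Q\|$ and all jumps of $S$ are at most $C$.

\paragraph{Step 2: tilting the plateaus.}
A \emph{plateau} is a maximal set of cells that is connected under adjacency and on which $q$ is constant. It is a \emph{summit} if all its cells are calm and no adjacent cell has larger $q$. Give each plateau a root. Use a steep cell if it has one, failing that a cell adjacent to one with larger $q$, and for a summit any cell. Rank all cells from $1$ to $m^d$ by increasing $q$. Break ties by decreasing distance to the root within the plateau, and then arbitrarily. Put $p_k=q_k+\eta\operatorname{rank}(k)$. Then:
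\begin{enumerate}
\item[(c)] The values of $p$ on adjacent cells differ by at least $\eta$. A calm cell has no adjacent cell with larger $p$ if and only if it is the root of a summit.
\end{enumerate}

Consider a summit with value $q$, and let $U$ be the union of its cells. By (a), $Q\le q$ on $U$, and the compact set $K=\{x\in U:Q(x)=q\}$ meets the root. For $x\in K$, the cells containing $x$ are connected under adjacency, and by (a) they have value at least $q$. They therefore all belong to the summit. Thus $K$ lies in the interior of $U$, and a component of $K$ that meets the root is a peak. It meets no cell outside the summit, so distinct summits give distinct peaks.

\paragraph{Step 3: blurring and truncating.}
Let $\sigma^{-2}=64d\log m$. Let $\varphi$ be the density of $\mathcal N(0,\sigma^2)$ and $\Phi$ that of $\mathcal N(0,\sigma^2I)$. For large $m$,
\[
\varphi(t)=\varphi(0)\,\eta^{32t^2},\qquad 1\le\varphi(0)=\tO(1),
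\]
where $\tO$ hides powers of $\log m$. Define
\begin{equation}\label{eq:F}
F=\nu*\Phi,\qquad \nu=S-\eta^2\sum_{j=1}^d\ \sum_{b\in\Z+1/2}\delta(x_j-b).
\end{equation}
Since $\|S-G\|\le C$ and $\|G*\Phi-G\|\le C\sigma^2$, we have $\|F-Q\|\le C$. The Fourier coefficient of $F$ with index $l$ is at most $Cm^2\exp(-2\pi^2\sigma^2|l|^2/m^2)$. If $C_1$ is large, the truncation $P$ of $F$ to $|l|_\infty\le n$ therefore satisfies
\begin{equation}\label{eq:close}
\|P-F\|_{C^2}<\eta^{30}.
\end{equation}
As $m\asymp n/\log n$, this proves (i).

\paragraph{Step 4: the critical points.}
We prove a claim about every periodic $C^2$ function $P$ satisfying \eqref{eq:close}. The root of each summit contains exactly one critical point with negative definite Hessian, and at every other critical point some $\partial_j^2P$ is positive. With Step 2, this gives (ii) and (iii).

Let $\Delta_{j,b}$ be the jump of $S$ across the wall $x_j=b$, convolved with the Gaussian in the other coordinates. It is bounded by $C$, is independent of $x_j$, and has gradient $\tO(1)$. Let $V_j$ be the step function equal to $v_{l,j}$ on $I_l$. Differentiating \eqref{eq:F} gives
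\begin{equation}\label{eq:dF}
\partial_jF=V_j*\Phi+\sum_b\varphi(x_j-b)\Big[\Delta_{j,b}+\eta^2\sigma^{-2}(x_j-b)\Big].
\end{equation}
Take $x\in I_k$ and put $t=x-k$. The walls that do not bound $I_k$ are at distance at least $1$ from $x$, as are the cells with $|l-k|_\infty>1$. Their Gaussian weight is $\tO(\eta^{32})$. Recall also that $|v_l-v_k|\le C|l-k|$.

Suppose that $k$ is steep, say $\partial_jG(k)\ge\tau/2$. By (b), the first term of \eqref{eq:dF} is at least $-\tO(\eta^{32})$, and the brackets for the two walls of $I_k$ are at least $1/2$. One of these walls has weight at least $\varphi(\frac12)\ge\eta^8$. So $\partial_jP>0$, and $I_k$ contains no critical point.

Suppose from now on that $k$ is calm. By (a),
\[
\partial_jP=w_j^+-w_j^-+R_j,\qquad w_j^\pm=\varphi(t_j\mp\tfrac12)A_j^\pm,\qquad
A_j^\pm=\pm\Delta_{j,k_j\pm1/2}+\eta^2\sigma^{-2}(\pm t_j-\tfrac12),
\]
where $R_j$ and its gradient are $O(\eta^{30})$.

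\emph{Near a wall.} Let $t_j\ge\frac14$; the case $t_j\le-\frac14$ is symmetric. The operator $\partial_j+\sigma^{-2}(t_j-\frac12)$ annihilates $\varphi(t_j-\frac12)$. Also, $w_j^-$ and its gradient are $\tO(\eta^{18})$. Hence
\[
\partial_j^2P+\sigma^{-2}(t_j-\tfrac12)\,\partial_jP
=\eta^2\sigma^{-2}\varphi(t_j-\tfrac12)+\tO(\eta^{18})\ge\eta^4-\tO(\eta^{18})>0.
\]
At a critical point, this says that $\partial_j^2P>0$.

\emph{Away from the walls.} Let $|t|_\infty\le\frac14$. Then $A_j^\pm=p_{k\pm e_j}-p_k+\tO(\eta^2)$. By (c), $A_j^\pm$ has the sign of $p_{k\pm e_j}-p_k$, with $|A_j^\pm|\ge\eta/2$ and $|w_j^\pm|\ge\eta^{19}/2$. Consequently,
\begin{align}
\partial_jP&=(1+o(1))\,w_j^+-w_j^-,\label{eq:d1}\\
\sigma^2\partial_j^2P&=(\tfrac12-t_j+o(1))\,w_j^++(\tfrac12+t_j+o(1))\,w_j^-.\label{eq:d2}
\end{align}
At a critical point, $w_j^+$ and $w_j^-$ have the same sign. If $k$ is not the root of a summit, then by (c) this sign is positive for some $j$, and $\partial_j^2P>0$.

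If $k$ is the root of a summit, then all $w_j^\pm$ are negative. We have $\varphi(t_j-\frac12)/\varphi(t_j+\frac12)=\eta^{-64t_j}$. So by \eqref{eq:d1}, $t_j\,\partial_jP<0$ whenever $|t_j|\ge\frac1{20}$. All critical points in the present region thus lie in the box $|t|_\infty<\frac1{20}$, and the maximum of $P$ over the closed box is one of them. On this box, \eqref{eq:d2} gives $\partial_j^2P\le-c\eta^9$. For $i\ne j$, we have $\partial_iA_j^\pm=\tO(\varphi(\frac9{20}))$, because the jump of $S$ is constant on each face of $I_k$. Therefore $\partial_i\partial_jP=\tO(\varphi(\frac9{20})^2)+O(\eta^{30})=O(\eta^{12})$. The Hessian is negative definite throughout the box, so the critical point is unique.
\end{proof}

\subsection{A Logarithmic Loss is Necessary}

\begin{theorem}[Failure of Jackson's Order]\label{thm:log}
Let $d\ge2$ and $r\ge1$ be integers. For every large $n$ there is a smooth $Q$ with $\|Q\|_{C^r}\le C$ and exactly one local maximum, such that every $P\in\Tn$ with
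\[
\|P-Q\|\le\frac{c}{n^r}\Big(\frac{\log n}{\log\log n}\Big)^{r/d}
\]
has a trap.
\end{theorem}

For $r\in\{1,2\}$, this matches Theorem~\ref{thm:upper} up to the power of the logarithm. Both of our lower bounds start from the following observation. The \emph{height} of a compact set $X$ is $\operatorname{ht}(X)=\max_XP$.

\begin{lemma}[Ridge Heights]\label{lem:ridge}
Let $X_1,X_2,X_3$ be disjoint compact subsets of a compact set $B$. Suppose that $P<\operatorname{ht}(X_2)$ on $\partial B\setminus(X_1\cup X_3)$ and that $P$ has no local maximum in $B$. Then $\operatorname{ht}(X_2)<\max\{\operatorname{ht}(X_1),\operatorname{ht}(X_3)\}$.
\end{lemma}

\begin{proof}
Otherwise the maximum of $P$ over $B$ is attained at an interior point.
\end{proof}

Along a ridge with no local maximum, the heights of successive cross-sections thus first decrease and then increase. If the ridge of $Q$ is long and level, that of $P$ must be extremely flat over most of its length. We show that a critic of low degree cannot be this flat on many winding ridges at different levels.

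\begin{proof}[Proof of Theorem~\ref{thm:log}]
Put $m=\lceil Kn(\log\log n/\log n)^{1/d}\rceil$, where the constant $K$ is fixed at the end. The other constants in the proof do not depend on $K$.

\paragraph{Step 1: the target.}
Use the coordinates $(a_1,\dots,a_{d-1},\theta)$ on $\T^d$, where $\theta=a_d-7m^{-1}\sin(ma_1)$. Fix smooth $2\pi$-periodic functions $\ell,b,\chi$, with $b$ and $\chi$ even, such that:
\begin{itemize}
\item $\ell(\theta)=\theta$ for $|\theta|\le1$;
\item $b=0$ on $[0,1]$, $b'>0$ on $(1,\pi)$, and $b(\pi)=1$;
\item $\chi=1$ on $[0,\frac32]$ and $\chi=0$ on $[2,\pi]$.
\end{itemize}
With $\varepsilon=c_0m^{-r}$, define
\begin{gather*}
W=m\ell(\theta)+5\cos(m\theta)+\sum_{1<j<d}\cos(ma_j),\qquad W_0=\cos\theta+\sum_{1<j<d}\cos a_j,\\
Q=b(a_1)+\varepsilon\big[\chi(a_1)W+(1-\chi(a_1))W_0-\tfrac14\cos a_1\big].
\end{gather*}
The chain rule gives $\|Q\|_{C^r}\le C$ in the original coordinates, and $|\varepsilon W|\le Cc_0$. If $c_0$ is small, then in the new coordinates $\partial_1Q$ has the sign of $a_1$ for $0<|a_1|<\pi$. So the only local maximum of $Q$ is the maximum of $W_0$ on $a_1=\pi$, where $Q\ge1$. Also, $Q\le\frac12$ on $|a_1|\le1$.

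Suppose that $P\in\Tn$ satisfies $\|P-Q\|\le\varepsilon/4$ and has no local maximum with $|a_1|\le1$. It suffices to derive a contradiction. Write $x=ma=(x',z)$, where $z$ is the last coordinate, and put $u(x)=P(x/m)/\varepsilon$ and $t=z-7\sin x_1$. For $|x_1|,|t|\le m$,
\[
|u-U|\le\tfrac12,\qquad U=t+5\cos t+\sum_{1<j<d}\cos x_j.
\]

\paragraph{Step 2: many flat points.}
For an integer $k$ with $|2\pi k|\le m/2$ and for $k_2,\dots,k_{d-1}\in\Z/m\Z$, consider the tube
\[
|x_1|\le m,\qquad |t-2\pi k|\le\pi,\qquad |x_j-2\pi k_j|\le\pi\quad(1<j<d).
\]
There are at least $cm^{d-1}$ such tubes, and their interiors are disjoint. On the axis of a tube, $U$ equals $U_0=2\pi k+d+3$. We have $U\le U_0+\frac12$ in the tube and $U\le U_0-\frac32$ on its lateral boundary.

Let $l$ be an integer with $(|l|+\frac12)\pi\le m$, and let $z\in Z_k=(2\pi k-\pi,2\pi k+\pi)$. The points of the tube with last coordinate $z$ and $|x_1-l\pi|<\pi/2$ form the graph
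\[
x_1=l\pi+(-1)^l\arcsin\big((z-t)/7\big).
\]
Since $2\pi<7$, this is a full cross-section. These sections are disjoint, so they are ordered along the tube. The maximum $h_l(z)$ of $u$ on a section lies in $[U_0-\frac12,U_0+1]$ and exceeds every value of $u$ on the lateral boundary. By Lemma~\ref{lem:ridge}, these maxima first decrease and then increase along the tube. Hence
\[
\sum_l\int_{Z_k}|h_l'(z)|\,dz\le3.
\]
Each maximiser $x'$ is a critical point of $u(\cdot,z)$. The function $h_l-u(x',\cdot)$ has a local minimum at $z$, so $h_l'(z)=\partial_zu(x',z)$ wherever $h_l'$ exists.

Put $\delta=m^{-1/2}$. In each tube the pairs $(l,z)$ have total measure at least $m$, and those with $|h_l'(z)|\ge\delta$ have measure at most $3\sqrt m$. Let $N_k(z)$ count the critical points of $u(\cdot,z)$ at which $|\partial_zu|<\delta$ and $|u-2\pi k|<d+5$. We have shown that
\begin{equation}\label{eq:many}
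\sum_k\int_{Z_k}N_k(z)\,dz\ge cm^d.
\end{equation}

Now add to $u$ a small linear combination of the functions $\cos(x_j/m)$ and $\sin(x_j/m)$, $j<d$. By the theorems of Sard and Fubini, almost every such perturbation makes $u(\cdot,z)$ a Morse function for almost every real $z$. As the perturbation tends to zero, the maximisers on each section accumulate only at the original ones. By Fatou's lemma, \eqref{eq:many} persists with a smaller $c$. We may therefore assume that the points counted in \eqref{eq:many} are nondegenerate.

\paragraph{Step 3: complex continuation.}
Let $\mathcal C\subset(\mathbb C/2\pi m\Z)^d$ be the set where $\nabla_{x'}u=0$ and $\det\nabla_{x'}^2u\ne0$. In the variables $e^{ix_j/m}$, this is a smooth algebraic curve on which $z$ is a local coordinate. Away from finitely many values of $z$, it is a covering of the $z$-cylinder. By B\'ezout's inequality, it has at most $Cn^{d-1}$ sheets.

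Along $\mathcal C$ we have $du/dz=w$, where $w=\partial_zu$. On the components where $w$ is not constant, it takes each value at most $Cn^d$ times in total, again by B\'ezout's inequality. Let $\psi$ equal $1$ where $|w|\le\delta$ and $0$ where $|w|\ge\sqrt\delta$, and let it be affine in $\log|w|$ in between. Changing variables from $z$ to $w$ gives
\begin{equation}\label{eq:energy}
\int\sum_{\text{sheets}}|\nabla\psi|^2\,dA(z)\le\frac{Cn^d}{\log^2m}\int_{\delta<|w|<\sqrt\delta}\frac{dA(w)}{|w|^2}\le\frac{Cn^d}{\log m}.
\end{equation}
Define
\[
\chi_k=\max\{0,\,d+6-|u-2\pi k|\},\qquad f_k(z)=\Big(\sum_{\text{sheets}}\psi^2\chi_k^2\Big)^{1/2}.
\]
Then $f_k^2\ge N_k$ almost everywhere on the real axis. At each point of $\mathcal C$, only boundedly many $\chi_k$ are nonzero. Where $\psi\neq0$, we have $|\nabla\chi_k|\le|w|\le\sqrt\delta$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:fk}
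\sum_kf_k^2\le Cn^{d-1},\qquad \sum_k|\nabla f_k|^2\le C\sum_{\text{sheets}}|\nabla\psi|^2+C\delta n^{d-1}.
\end{equation}
Each $f_k$ is bounded, is locally Lipschitz off a finite set, and has a locally square integrable gradient. It thus belongs to $H^1_{\mathrm{loc}}$.

Let $L=\log n$, and let $D_k$ be the disc of radius $L$ about $2\pi k$. Every $f\in H^1(D_k)$ satisfies
\begin{equation}\label{eq:trace}
\int_{Z_k}f^2\le C\log L\int_{D_k}|\nabla f|^2+\frac{C}{L^2}\int_{D_k}f^2.
\end{equation}
To see this, let $\bar f(s)$ be the mean of $f$ on the circle of radius $s$. The trace and Poincar\'e inequalities on the disc of radius $4$ bound the left side by $C\int|\nabla f|^2+C\bar f(4)^2$. The Cauchy--Schwarz inequality gives $|\bar f(s)-\bar f(4)|^2\le\log(s/4)\int|\nabla f|^2$. Averaging over $s\in[L/2,L]$ proves \eqref{eq:trace}.

All the discs lie in the rectangle $|\operatorname{Re}z|\le m$, $|\operatorname{Im}z|\le L$. Apply \eqref{eq:trace} to $f_k$, sum over $k$, and use \eqref{eq:many}--\eqref{eq:fk}:
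\[
m^d\le C\log L\,\Big(\frac{n^d}{\log m}+n^{d-1}m^{1/2}L\Big)+\frac{Cn^{d-1}m}{L}.
\]
The right side is at most $(CK^{-d}+o(1))\,m^d$ as $n\to\infty$. For large $K$ this is a contradiction.
\end{proof}

\subsection{Spectral Convergence is Lost}

Fourier approximation of an analytic function converges exponentially fast. The next theorem shows that, once traps are forbidden, no smoothness assumption gives a worst-case rate better than a fixed power of $n$.

\begin{theorem}[Saturation]\label{thm:sat}
Let $d\ge2$. For every $n\ge4$ there is a function $Q$ with the following properties.
\begin{enumerate}
\item[(i)] Its Fourier coefficients satisfy $\sum_k|Q_k|\,e^{|k|^3}\le C$.
\item[(ii)] It has exactly four local maxima, all with values in $[0.99,1.01]$.
\item[(iii)] Every $P\in\Tn$ with $\|P-Q\|\le c\,n^{-8d-4}$ has a local maximum at which $Q\le0.01$.
\end{enumerate}
\end{theorem}

Any other weight could replace $e^{|k|^3}$, with a different $C$. On the class (i), plain truncation has error at most $Ce^{-n^3}$. By Theorems~\ref{thm:upper} and~\ref{thm:sat}, the worst-case error without traps lies between $cn^{-8d-4}$ and $Cn^{-2}\log^2n$. Accuracy $\varepsilon<1$ thus requires $\dim\Tn\ge c\,\varepsilon^{-d/(8d+4)}\ge c\,\varepsilon^{-1/10}$.

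The target is an arbitrarily small perturbation of an explicit element of $\mathcal T_4$:
\begin{equation}\label{eq:T}
\begin{gathered}
T=H\,g^2+\sum_{j>2}(\cos a_j-1),\qquad H=2\sin a_1-1,\\
g=\sin a_1\cos2a_2+\sqrt2\,\lambda\,(\cos a_1+\cos a_2-1),
\end{gathered}
\end{equation}
where $\lambda>0$ is small. The curve $\Gamma=\{g=0\}\subset\T^2$ is a level ridge wherever $H<0$. This ridge makes two loops, each of which nearly closes up. A critic without traps must climb steadily around one of them, although the two ends of that loop almost coincide. The following lemma, proved in Appendix~\ref{app:annulus}, shows that this forces a high degree. The use of valency to control an algebraic function follows \citet{yomdin}.

\begin{lemma}[Narrow Necks]\label{lem:annulus}
Let $h$ be holomorphic on the annulus $1/R<|z|<R$ and take no value more than $p$ times. If $|h|\le1$ on $[-1,-1/R)\cup[1,R)$, then $|h(1)-h(-1)|\le Cp^2/R$.
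\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sat}]
We choose a small constant $c_0$, then a smaller constant $c_1$, and put $\lambda=c_1n^{-4d-2}$. We show that every $P\in\Tn$ with $\|P-T\|\le c_0\lambda^2$ has a local maximum in $\{T\le0\}$. This suffices. Indeed, Lemma~\ref{lem:target} in Appendix~\ref{app:target} provides a trigonometric polynomial $Y$ such that $Q=T+\eta Y$ satisfies (ii) for all small $\eta>0$. Taking $\eta$ small enough also gives (i) and $\|Q-T\|\le c_0\lambda^2/2$, and hence (iii).

\paragraph{Step 1: the ridge.}
For $\lambda=0$, the zero set of $g$ is a grid with eight nodes, and $g$ is positive on four rectangles. Three of them are the central rectangle $(0,\pi)\times(-\frac\pi4,\frac\pi4)$ and the two leaves $(-\pi,0)\times\pm(\frac\pi4,\frac{3\pi}4)$. For $\lambda>0$, we have $g=\lambda$ at the nodes $(0,\pm\frac\pi4)$ and $g\le-\lambda$ at the other six. So $\{g>0\}$ joins each leaf to the central rectangle through a narrow neck, and it makes no other connections.

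The critical values of $g$ near the nodes differ from these values by $O(\lambda^2)$. Hence $\{|g|\le\lambda/2\}$ is a band homeomorphic to $\Gamma\times[-1,1]$. One arc of $\Gamma$ starts at the upper neck and circles the upper leaf back to that neck. It then descends along $a_1\approx0$ and circles the lower leaf. On the band around this arc we have $H\le-\frac12$.

\paragraph{Step 2: the height near a neck is holomorphic.}
Near the upper neck, use the coordinates $\xi_2=\tan\frac12(a_2-\frac\pi4)$ and $\xi_j=\tan\frac12a_j$ for $j\ne2$. Then
\[
g=-8\xi_1\xi_2\,(1+O(|\xi|))+\lambda\,(1+O(|\xi|)).
\]
Put $\rho=\sqrt{\lambda/8}$ and $R=c_0/(n\rho)$, which is large when $c_1$ is small. Substitute
\[
\xi_1=-\rho tz,\qquad \xi_2=-\rho t/z,\qquad \xi_j=\lambda y_j\quad(j>2),
\]
with complex $|t|\le2$, $|y_j|\le1$ and $1/R<|z|<R$. Here $|\xi|\le Cc_0/n$, so $g/\lambda=1-t^2+O(c_0)$. Applying Bernstein's growth bound to $P-T$ gives
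\[
P/\lambda^2=-(1-t^2)^2-2\sum_{j>2}y_j^2+O(c_0).
\]
The main term has a nondegenerate critical point at $(t,y)=(1,0)$. Take $c_0$ small. By Cauchy's estimates and the implicit function theorem, $P/\lambda^2$ has exactly one critical point in $(t,y)$ in a fixed neighbourhood of $(1,0)$, and this point depends holomorphically on $z$. Let $h(z)$ be its critical value.

Suppose that $h$ is not constant. The substitution is biholomorphic onto its image for $t$ near $1$. So distinct solutions of $h(z)=w$ give distinct isolated solutions $\xi$ of
\[
P=\lambda^2w,\qquad(\xi_1\partial_{\xi_1}+\xi_2\partial_{\xi_2})P=0,\qquad\partial_{\xi_j}P=0\quad(j>2).
\]
After clearing the powers of $1+\xi_j^2$ in the denominators, these are $d$ polynomial equations of degree at most $Cn$. Therefore $h$ takes no value more than $p=Cn^d$ times.

\paragraph{Step 3: the height is monotone around one loop.}
For real $z$, the points with $0<t<2$ and $|g|\le\lambda/2$ form a segment that crosses the band. Let $X_z$ be the product of this segment with $\T^{d-2}$. These sections are disjoint. Along the ridge, they occur in the following order: $z$ increases from $-1$ towards $-1/R$, the ridge circles the upper leaf, and then $z$ decreases from $R$ to $1$. The function $T$ is even in $a_2$, so the mirror images $X_z^*$ follow in reverse order, from $X_1^*$ to $X_{-1}^*$.

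Let $B$ be the product of $\T^{d-2}$ with this part of the band, from $X_{-1}$ to $X_{-1}^*$. On $B$ every summand of $T$ is nonpositive. We have $T\le-\lambda^2/8$ on the lateral boundary, and $T=0$ somewhere on each section. A maximiser of $P$ on $X_z$ has $T\ge-2c_0\lambda^2$. It thus has $(t,y)=(1,0)+O(\sqrt{c_0})$, and so it is the critical point of Step 2. Hence $\operatorname{ht}(X_z)=\lambda^2h(z)$.

Suppose that $P$ has no local maximum in $B$. For $c_0<1/16$, Lemma~\ref{lem:ridge} applies to any three sections taken in order. After reflecting $P$ if necessary, we may assume that $\operatorname{ht}(X_1)\ge\operatorname{ht}(X_1^*)$. The triple $(X_z,X_1,X_1^*)$ shows that $h(z)>h(1)$ for every section before $X_1$. The triple $(X_{-1},X_z,X_1)$ then shows that $h(z)<h(-1)$ for the sections in between. Thus $h$ is not constant, and
\[
0\le\frac{h(z)-h(1)}{h(-1)-h(1)}\le1\qquad\text{for }z\in[-1,-1/R)\cup[1,R).
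\]
Lemma~\ref{lem:annulus}, applied to this quotient, gives
\[
1\le Cp^2/R\le Cn^{2d+1}\sqrt\lambda/c_0=C\sqrt{c_1}/c_0.
\]
This is false for small $c_1$. So $P$ has a local maximum in $B\subset\{T\le0\}$.
\end{proof}

\section{Applications}\label{sec:app}

We now pass from the critic to the actor's objective \eqref{eq:obj}, and then to the other two critic families.

\subsection{Gaussian Policies with Fixed Covariance}

For fixed $\Sigma$, the actor sees the critic only through $J_P=J_P(\cdot,\Sigma)$, and it should be ascending $J_Q$. Both the construction and the saturation bound carry over to this setting.

\begin{corollary}
Fix $\Sigma\succeq0$.
\begin{enumerate}
\item[(a)] For every non-constant continuous $Q$ and $n\ge n_0$, some $P\in\Tn$ satisfies $\|J_P-J_Q\|\le C\omega_2(Q,\log n/n)$ and has the following property. From almost every initial mean, exact gradient ascent on $J_P$ with a sufficiently small constant step converges to a point within $C\log n/n$ of a peak of $J_Q$.
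\item[(b)] For $d\ge2$ and $n\ge4$, there is a $Q$ with $\sum_k|Q_k|e^{|k|^3/2}\le C(\Sigma)$ such that $J_P$ has a trap relative to $J_Q$ whenever $P\in\Tn$ and $\|P-Q\|\le cn^{-8d-4}$.
\end{enumerate}
\end{corollary}

\begin{proof}
By \eqref{eq:obj}, the map $P\mapsto J_P$ is a bijection of $\Tn$. For (a), choose $P$ so that $J_P$ is the approximant of $J_Q$ from Theorem~\ref{thm:upper}, and note that $\omega_2(J_Q,h)\le\omega_2(Q,h)$. Small-step gradient ascent on an analytic function on the torus converges to a critical point \citep{absil}. The initial points from which it converges to one with a positive Hessian eigenvalue form a null set \citep{lee}. Properties (ii) and (iii) finish the argument.

For (b), divide the coefficients of the function in Theorem~\ref{thm:sat} by $e^{-k^\top\Sigma k/2}$ to obtain $Q$, and use $\|J_P-J_Q\|\le\|P-Q\|$.
\end{proof}

\subsection{Learning the Covariance}

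Optimising over the covariance as well creates no new maxima.

\begin{corollary}
The critic in Theorem~\ref{thm:upper} can be chosen so that the local maxima of $(\mu,L)\mapsto J_P(\mu,LL^\top)$ on $\T^d\times\R^{d\times d}$ are exactly the points $(\mu,0)$ with $\mu$ a local maximum of $P$.
\end{corollary}

\begin{proof}
If $P$ is constant on a line, then it is constant on the closure of that line, and so on a circle $\mu+\R v$ with $v\in\Z^d\setminus\{0\}$. For fixed $\mu$ and $v$, this imposes at least $2n$ independent linear conditions on $P$. When $2n>d$, almost every $P\in\Tn$ is therefore constant on no line. Since \eqref{eq:close} is an open condition, we can choose such a $P$.

Let $(\mu,L)$ be a local maximum. The function $(y,s)\mapsto J_P(\mu+Ly,sLL^\top)$ solves the heat equation and has a local maximum at $(0,1)$. By the strong maximum principle and analyticity, it is constant. Setting $s=0$ shows that $P$ is constant on $\mu+\operatorname{range}L$. Hence $L=0$, and $\mu$ is a local maximum of $P$. The converse follows from Theorem~\ref{thm:upper}(iii) and the expansion $J_P=P(\mu)+\frac12\operatorname{tr}(L^\top\nabla^2P(\mu)L)+O(|L|^4)$.
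\end{proof}

For example, consider a policy $\pi$ in a Markov decision process with discount $\gamma$. Suppose that each $Q^\pi(s,\cdot)$ has one peak, and that these critics approximate it to within $\varepsilon$. If $\pi$ is a local maximum of the actor's objective in every state, then it is $2\varepsilon$-greedy for $Q^\pi$. By the performance difference lemma \citep{kakade}, its value is within $2\varepsilon/(1-\gamma)$ of the optimum.

\subsection{Radial Basis Function Critics}

\begin{corollary}
Theorem~\ref{thm:upper} also holds with $P$ equal to a constant plus a linear combination of $O(n^d)$ periodised Gaussians, which have a common width and are centred on a regular grid.
\end{corollary}

\begin{proof}
Keep the notation of \eqref{eq:F}. Let $\Psi$ be the density of $\mathcal N(0,\sigma^2I/2)$, and for an integer $M$ define
\[
P(x)=M^{-d}\sum_{y\in\Z^d/M}(\nu*\Psi)(y)\,\Psi(x-y).
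\]
This uses $(mM)^d$ periodised Gaussians. Poisson summation gives
\[
P(x)=\sum_{l\in\Z^d}e^{-\pi^2M^2\sigma^2|l|^2/2}\int e^{\pi iMl^\top(x+w)}\,\Phi(x-w)\,\nu(dw).
\]
The term $l=0$ is $F$, and $\nu$ has total variation $O(m^2)$ on each cell. For $M=\lceil C\log m\rceil$ with $C$ large, \eqref{eq:close} therefore holds. This is all that the proof of Theorem~\ref{thm:upper} requires of $P$. The constant term undoes the normalisation $Q(0)=0$.
\end{proof}

\subsection{Bounded Action Spaces and Polynomial Critics}\label{sec:box}

\begin{corollary}
Let $Q$ be continuous and non-constant on $[-1,1]^d$, and let $n\ge n_0$. Some polynomial of degree at most $n$ in each variable approximates $Q$ to within $C\omega_1(Q,\log n/n)$ and satisfies Theorem~\ref{thm:upper}(ii), with local maxima and peaks taken relative to the box.
\end{corollary}

\begin{proof}
Apply the construction to $Q(\cos a_1,\dots,\cos a_d)$, whose second modulus is at most $2\omega_1(Q,\cdot)$. Step 1 commutes with coordinate reflections. Carry out Step 2 on the folded grid $\{0,\dots,m/2\}^d$, whose cells map to a tiling of the box, and extend $p$ by reflection. Since $m$ is even, adjacent cells remain distinct and adjacent after folding, so (c) still holds. The resulting $P$ is even in each variable, and is thus a polynomial in the $\cos a_j$. By Step 4, its local maxima form one reflection orbit for each summit. The cosine map onto the box is continuous and open, so these orbits correspond exactly to the local maxima of the polynomial.
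\end{proof}

\section{Conclusions}

The three critic families with exact policy gradients remain universal when spurious maxima are forbidden. For trigonometric critics and up to two derivatives, the cost is a power of $\log n$, and in dimension at least two this cost is unavoidable. For very smooth targets, the constraint reduces superexponential convergence to a power law.

We have not determined the exact power of the logarithm, nor the exact saturation order, which lies between $2$ and $8d+4$. The lower bounds concern the degree, so they do not cover sparse frequency sets or RBFs of varying widths. Our critics are built from $Q$ one state at a time, and learning them from sampled transitions is a separate problem.

\begin{thebibliography}{99}
\bibitem[Absil et~al.(2005)]{absil} Absil, P.-A., Mahony, R., and Andrews, B. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.}, 16, 2005.
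\bibitem[Allemand-Giorgis et~al.(2017)]{allemand} Allemand-Giorgis, L., Bonneau, G.-P., and Hahmann, S. Piecewise polynomial reconstruction of scalar fields from simplified Morse--Smale complexes. In \emph{Topological Methods in Data Analysis and Visualization IV}. Springer, 2017.
\bibitem[Bauer et~al.(2012)]{bauer} Bauer, U., Lange, C., and Wardetzky, M. Optimal topological simplification of discrete functions on surfaces. \emph{Discrete Comput. Geom.}, 47, 2012.
\bibitem[Ciosek and Whiteson(2018)]{epg} Ciosek, K. and Whiteson, S. Expected policy gradients. In \emph{AAAI}, 2018.
\bibitem[Fellows et~al.(2018)]{fpg} Fellows, M., Ciosek, K., and Whiteson, S. Fourier policy gradients. In \emph{ICML}, 2018.
\bibitem[Fulton(1998)]{fulton} Fulton, W. \emph{Intersection Theory}. Springer, 2nd edition, 1998.
\bibitem[Gal and Gal(2004)]{gal} Gal, C.~S. and Gal, S.~G. Shape-preserving multivariate polynomial approximation in $C[-1,1]^m$. \emph{Int. J. Math. Math. Sci.}, 2004(7):325--333, 2004.
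\bibitem[Hayman(1994)]{hayman} Hayman, W.~K. \emph{Multivalent Functions}. Cambridge University Press, 2nd edition, 1994.
\bibitem[Kakade and Langford(2002)]{kakade} Kakade, S. and Langford, J. Approximately optimal approximate reinforcement learning. In \emph{ICML}, 2002.
\bibitem[Lee et~al.(2019)]{lee} Lee, J.~D., Panageas, I., Piliouras, G., Simchowitz, M., Jordan, M.~I., and Recht, B. First-order methods almost always avoid strict saddle points. \emph{Math. Program.}, 176, 2019.
\bibitem[Lerario and Stecconi(2020)]{lerario} Lerario, A. and Stecconi, M. What is the degree of a smooth hypersurface? arXiv:2010.14553, 2020.
\bibitem[Leviatan and Shevchuk(2024)]{ls} Leviatan, D. and Shevchuk, I.~O. Shape preserving approximation of periodic functions -- conclusion. arXiv:2402.06103, 2024.
\bibitem[Lifshitz and Pizer(1990)]{lifshitz} Lifshitz, L.~M. and Pizer, S.~M. A multiresolution hierarchical approach to image segmentation based on intensity extrema. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 12, 1990.
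\bibitem[Lorentz(1966)]{lorentz} Lorentz, G.~G. \emph{Approximation of Functions}. Holt, Rinehart and Winston, 1966.
\bibitem[Lorentz and Zeller(1968)]{lz} Lorentz, G.~G. and Zeller, K.~L. Degree of approximation by monotone polynomials I. \emph{J. Approx. Theory}, 1:501--504, 1968.
\bibitem[Pleshakov(1999)]{pleshakov} Pleshakov, M.~G. Comonotone Jackson's inequality. \emph{J. Approx. Theory}, 99:409--421, 1999.
\bibitem[Roytwarf and Yomdin(1997)]{yomdin} Roytwarf, N. and Yomdin, Y. Bernstein classes. \emph{Ann. Inst. Fourier}, 47, 1997.
\bibitem[Safey El~Din et~al.(2025)]{safey} Safey El~Din, M., Scholten, G., and Tr\'elat, E. Probabilistic algorithm for computing all local minimizers of Morse functions on a compact domain. arXiv:2507.13071, 2025.
\bibitem[Sutton et~al.(2000)]{sutton} Sutton, R.~S., McAllester, D., Singh, S., and Mansour, Y. Policy gradient methods for reinforcement learning with function approximation. In \emph{Advances in Neural Information Processing Systems 12}, 2000.
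\bibitem[van Leer(1979)]{vanleer} van Leer, B. Towards the ultimate conservative difference scheme V. \emph{J. Comput. Phys.}, 32, 1979.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:annulus}}\label{app:annulus}

Since $|h(1)-h(-1)|\le2$, we may assume that $R\ge8p^2$. We first bound $h$ by the classical length--area method \citep{hayman}.

Let $M=\max_{|z|=R/2}|h|$, and suppose that $M>1$. By the maximum principle, $\max_{|z|=s}|h|\ge M$ either for all $s\in[R/4,R/2]$ or for all $s\in[R/2,R)$. Each of these circles also contains the point $s$, where $|h|\le1$. With $\Omega=\{1<|h|<M\}$, it follows that
\[
(\log M)^2\le\Big(\int_{\{|z|=s\}\cap\Omega}\Big|\frac{h'}h\Big|\,|dz|\Big)^2\le2\pi s\int_{\{|z|=s\}\cap\Omega}\Big|\frac{h'}h\Big|^2|dz|.
\]
Divide by $s$, integrate in $s$, and change variables to $w=h(z)$:
\[
(\log M)^2\log2\le2\pi p\int_{1<|w|<M}\frac{dA(w)}{|w|^2}=4\pi^2p\log M.
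\]
Hence $\log M\le60p$. The hypotheses are invariant under $z\mapsto-1/z$, so the same bound holds on $|z|=2/R$.

Let $v(z)$ be the harmonic measure of the circle $|z|=R/2$ in the slit disc $\{|z|<R/2\}\setminus[1,R/2)$, with $v=0$ on the slit. Compare this domain with the slit disc of radius $R/2-1$ centred at $1$, which a square root maps to a half disc. This gives the standard estimate $v(z)\le C\sqrt{|z-1|/R}$. The maximum principle on the annulus $2/R<|z|<R/2$, with both slits removed, yields
\[
\log|h(z)|\le60p\,\big(v(z)+v(-1/z)\big).
\]
Put $s=R/(4p^2)\ge2$. On the circles $|z|=s$ and $|z|=1/s$, the right side is at most $C$. The $k$th Laurent coefficient of $h$ is therefore at most $Cs^{-|k|}$. Summing over $k\ne0$ gives $|h(1)-h(-1)|\le C/s$. \qed

\section{The Landscape of the Target}\label{app:target}

\begin{lemma}[Tilting the Ridge]\label{lem:target}
Let $T$ be given by \eqref{eq:T}, with $\lambda>0$ sufficiently small. There is a trigonometric polynomial $Y$ such that, for all small $\eta>0$, the function $T+\eta Y$ has exactly four local maxima, with values in $[0.99,1.01]$.
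\end{lemma}

\begin{proof}
We take $Y$ to depend only on $(a_1,a_2)$, so we may assume that $d=2$.

\paragraph{Critical points off $\Gamma$.}
At such a point $H\ne0$, because the zeros of $H$ are simple. Hence $\partial_2g=0$ and $g\cos a_1+H\partial_1g=0$. As $\lambda\to0$, any limit of these points satisfies
\[
\sin a_1\sin2a_2=0,\qquad\cos a_1\cos2a_2\,(3\sin a_1-1)=0.
\]
There are three cases.
\begin{itemize}
\item The limit is a node. Nearby, $T=-f^2$, where $f=\sqrt{-H}\,g$ has an indefinite Hessian. At a critical point with $f\ne0$, the Hessian $\nabla^2T=-2f\nabla^2f$ is indefinite.
\item $\sin2a_2=0$ and $\sin a_1\in\{-1,\frac13\}$. Then $\partial_2^2T\to-8H\sin^2a_1>0$.
\item $\sin2a_2=0$ and $\sin a_1=1$. For $\lambda=0$, these are four nondegenerate maxima of value $1$, and they persist under small perturbations.
\end{itemize}
So for small $\lambda$, every critical point off $\Gamma$ is one of four nondegenerate maxima of value $1+O(\lambda)$, or has a positive Hessian eigenvalue.

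\paragraph{The perturbation.}
The curve $\Gamma$ has two components. One bounds the central rectangle together with its leaves, and the other bounds the fourth positive rectangle $(0,\pi)\times(\frac{3\pi}4,\frac{5\pi}4)$. Both cross $\{H=0\}$, and they do so transversally. Thus $\Gamma\cap\{H\le0\}$ is a finite union of disjoint closed arcs. Choose $Y$ so that, along each arc, its second derivative in arc length is positive and its first derivative vanishes at an interior point. These conditions are open in $C^2$, so $Y$ can be a trigonometric polynomial.

It remains to show that local maxima of $T+\eta Y$ cannot accumulate at a point $a\in\Gamma$ as $\eta\to0$. Near $a$, use coordinates $(s,w)$, where $w=g$ and $s$ restricts to arc length on $\Gamma$. Then $T=w^2H$.
\begin{itemize}
\item If $H(a)>0$, then $\partial_w^2(T+\eta Y)>0$ near $a$.
\item If $H(a)=0$, then $\partial_sH$ and $\partial_sY$ are nonzero and have the same sign near $a$. So $\partial_s(T+\eta Y)=w^2\partial_sH+\eta\,\partial_sY\ne0$.
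\item If $H(a)<0$, the equation $\partial_w(T+\eta Y)=0$ gives $w=O(\eta)$. The equation in $s$ then gives $\partial_s Y = O(\eta)$, so $a$ is the minimum of $Y$ on its arc. Finally, $\partial_s^2(T+\eta Y)=\eta\,\partial_s^2Y+O(\eta^2)>0$.
\end{itemize}
Each case excludes a local maximum.
\end{proof}

\end{document}
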